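\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\defeq}{\triangleq}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\br}{\bm{r}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\hs}{\hat{\bm{s}}}

\title{On the Steady-State Performance of Adaptive Networks --- A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Sayed obtained a closed-form expression for the steady-state
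mean-square error of every agent in an adaptive network with small constant
step-sizes. Their derivation occupies five appendices and builds on a
companion paper. This work proves the same theorem, under the same assumptions
and with the same order of remainder, in two short steps. First, two scalar
inequalities for squared $L^4$ norms are added, which yields every moment bound
that is needed. Second, the claimed covariance is substituted into the one-step
covariance recursion and found to be an approximate fixed point of a
contraction. The argument is self-contained and uses no auxiliary process, no
separate mean-square stability analysis, and no stationary distribution.
\end{abstract}

%==================================================================
\section{Introduction}

In a two-part study \cite{CS1,CS2}, Chen and Sayed analyzed networks of agents
that learn from streaming data using \emph{constant} step-sizes. The iterates of
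such a network keep fluctuating around a limit point, and the main theorem of
Part II \cite[Theorem 1]{CS2} measures these fluctuations. To first order in the
step-size, all agents have the same mean-square error (MSE). Its value is given
by a Lyapunov equation and depends on the combination policy only through one
weight vector. A proof of this result has to answer two questions: (a) how far
are the agents from the limit point and from each other, in a norm strong enough
to control the nonlinear terms? and (b) why does the linearized dynamics predict
the error covariance?

In this work we give short answers to both. For (a), we track the \emph{square
root} of the fourth moment. Expanding a fourth power produces second moments,
which then need an analysis of their own. The square root, in contrast, obeys the
same kind of inequality as a second moment, so its recursion closes on itself.
For (b), we do not approximate the trajectory of the network by another
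trajectory. We only check that one iteration of the algorithm moves the claimed
covariance by a higher-order amount.

The theorem is stated in Sec.~\ref{Sec:Main}. Appendices \ref{App:Thm} and
\ref{App:Lemma} contain its complete proof. Apart from elementary calculus and
probability, we rely only on the Perron--Frobenius theorem and the contraction
mapping principle. No result from \cite{CS1,CS2} is used.

\noindent
{\bf Notation}. Random quantities are in boldface, $\col\{\cdot\}$ stacks its
arguments, and $\one$ is the all-ones vector in $\mathbb{R}^N$. We write
$\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
$\|x\|_\Sigma^2=x^T\Sigma x$, and $\|\bx\|_{L^q}=(\E\|\bx\|^q)^{1/q}$. The
largest step-size, called $\mu_{\max}$ in \cite{CS2}, is denoted by $\mu$. The
letter $C$ denotes a finite constant that may change from line to line and does
not depend on $\mu$, the time $i$, the weighting matrix $\Sigma$, or the initial
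state. For a deterministic sequence of numbers or matrices, $Z_i=O(\mu^a)$ means
$\limsup_{i\to\infty}\|Z_i\|\le C\mu^a$.

%==================================================================
\section{Family of Distributed Strategies}

\subsection{Consensus and Diffusion Strategies}

At each time $i\ge1$, agent $k\in\{1,\ldots,N\}$ computes its state
$\bw_{k,i}\in\mathbb{R}^M$ from a random update vector $\hs_{k,i}(\cdot)$ as
follows:
\begin{align}
\bphi_{k,i-1}&=\sum_{l=1}^N a_{1,lk}\,\bw_{l,i-1}, \label{alg1}\\
\bm{\psi}_{k,i}&=\sum_{l=1}^N a_{0,lk}\,\bphi_{l,i-1}
   -\mu_k\,\hs_{k,i}(\bphi_{k,i-1}), \label{alg2}\\
\bw_{k,i}&=\sum_{l=1}^N a_{2,lk}\,\bm{\psi}_{l,i}. \label{alg3}
\end{align}
The matrices $A_j=[a_{j,lk}]$ have nonnegative entries and satisfy
$A_j^T\one=\one$. Consensus is the case $A_1=A_2=I$, and the two diffusion
strategies are the cases $A_1=A_0=I$ and $A_0=A_2=I$. The initial states may be
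deterministic, or random with finite fourth moments.

As in \cite{CS1}, we write $\mu_k=\mu\beta_k$ with fixed $\beta_k\in[0,1]$. Let
$A\defeq A_1A_0A_2$, let $\theta$ be its Perron vector (see Assumption
\ref{A:net}), and set
\begin{equation}
\pi\defeq A_2\theta,\qquad
D\defeq\mathrm{diag}\{\beta_1,\ldots,\beta_N\},\qquad
p\defeq D\pi .
\end{equation}
Note that $p_k\ge0$ and $\sum_k p_k\le1$.

\subsection{Review of the Argument in \cite{CS1,CS2}}

Part I \cite{CS1} transforms the network by the Jordan decomposition of $A$,
compares it with a deterministic reference recursion, and bounds second moments
by means of vector-valued energy operators. Part II \cite{CS2} develops a
fourth-order version of these operators, derives a joint matrix recursion for the
second and fourth moments, shows that it is stable, and inverts it blockwise. It
then compares the error with an auxiliary linear process, compares the covariance
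of that process with an unperturbed recursion, and expands the limit of the
latter through a Kronecker-product inverse.

We keep two things from this argument: the splitting of the state into a centroid
and a disagreement, and the extension of the local smoothness conditions to the
whole space. The whole moment analysis is replaced by the scalar inequalities
\eqref{rec-m} and \eqref{rec-d}. The chain of comparisons is replaced by
subtracting \eqref{fixed} from \eqref{balance}.

\subsection{Relation to Prior Work}

For gradient updates, Sayed's monograph \cite[Chs.~9--11]{Sayed} derives the
formula along a similar route, through second- and fourth-order stability, a
linear long-term model, and a low-rank approximation. More recently, Versini,
Mangold and Dieuleveut \cite{VMD} obtained the first-order covariance of
decentralized stochastic gradient descent by constructing and expanding its
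stationary law. They assume a symmetric combination matrix, strongly convex
individual costs, and i.i.d.\ co-coercive stochastic gradients. Li, Lei and Wu
\cite{LLW} couple the iterates to a linear recursion, assuming a common cost, a
symmetric matrix, and contraction for every sample. For a single agent, Zhang and
Xie \cite{ZX} prove a Gaussian approximation of the stationary law through
several auxiliary recursions. These three papers give finer information than the
MSE, but they do not cover the present setting. Here the updates need not be
gradients, only their weighted sum is assumed monotone, and the iterates need not
form a Markov chain.

The individual tools that we use are known. Inequality \eqref{smooth} is the
$L^4$ case of a martingale inequality associated with Pinelis \cite{Pinelis} and
Rio \cite{Rio}; we include its proof. Li \emph{et al.} \cite{LLSW,LLRW} use
inequalities of this type to bound higher moments of single-agent stochastic
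gradient descent. Adding the optimality and consensus errors is a familiar device
for second moments; see, e.g., \cite{POP}. The Lyapunov equation for constant
step-sizes is classical \cite{Pflug}, and it is derived from a one-step balance
under a stationary law in \cite{DDB,MS}. Our contribution is to combine these
tools into a direct proof of the network theorem in its original generality.

%==================================================================
\section{Modeling Assumptions}

The following are Assumptions 1--7 of \cite{CS2}. They are required for all
agents $k$ and times $i$, with constants that do not depend on $\mu$. Relations
between random quantities hold with probability one, and $\mathcal{F}_{i-1}$ is
the $\sigma$-field generated by the iterates up to time $i-1$.

\begin{assumption}[Strongly-connected network]\label{A:net}
Some power of $A$ has only positive entries.
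\end{assumption}

By the Perron--Frobenius theorem \cite[Ch.~8]{HJ}, there is then a unique
positive vector $\theta$ with $A\theta=\theta$ and $\one^T\theta=1$, and the
spectral radius of $A^T-\one\theta^T$ is less than one.

\begin{assumption}[Update vector: Randomness]\label{A:rand}
There are deterministic functions $s_k$ such that the noise
$\bv_{k,i}(\bw)\defeq\hs_{k,i}(\bw)-s_k(\bw)$ satisfies, for every
$\mathcal{F}_{i-1}$-measurable $\bw$,
\[
\E\{\bv_{k,i}(\bw)\,|\,\mathcal{F}_{i-1}\}=0,\qquad
\E\{\|\bv_{k,i}(\bw)\|^2\,|\,\mathcal{F}_{i-1}\}\le\alpha\|\bw\|^2+\sigma_v^2 .
\]
\end{assumption}

\begin{assumption}[Update vector: Lipschitz]\label{A:lip}
For all $x,y$, we have $\|s_k(x)-s_k(y)\|\le\lambda_U\|x-y\|$.
\end{assumption}

\begin{assumption}[Update vector: Strong monotonicity]\label{A:mono}
For some $\lambda_L>0$ and all $x,y$, the function $s_c\defeq\sum_k p_ks_k$
satisfies $(x-y)^T[s_c(x)-s_c(y)]\ge\lambda_L\|x-y\|^2$.
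\end{assumption}

Let $T_c(w)\defeq w-\mu s_c(w)$ with $0<\mu\le\lambda_L/\lambda_U^2$. Expanding
the square and using the last two assumptions gives
\begin{equation}\label{contr}
\|T_c(x)-T_c(y)\|^2\le(1-2\mu\lambda_L+\mu^2\lambda_U^2)\|x-y\|^2
\le(1-\mu\lambda_L)\|x-y\|^2 .
\end{equation}
Thus $T_c$ is a contraction, and $s_c$ has exactly one zero, $w^o$. The error at
agent $k$ is $\tilde{\bw}_{k,i}\defeq w^o-\bw_{k,i}$.

\begin{assumption}[Jacobian matrix: Lipschitz]\label{A:jac}
On a ball $\|w-w^o\|\le r_H$ of positive radius, $s_k$ is differentiable and
$\|\nabla_{w^T}s_k(w)-\nabla_{w^T}s_k(w^o)\|\le\lambda_H\|w-w^o\|$.
\end{assumption}

For an $\mathcal{F}_{i-1}$-measurable $\bx=\col\{\bx_1,\ldots,\bx_N\}$, let
$\mR_{v,i}(\bx)$ be the conditional covariance matrix of
$\col\{\bv_{1,i}(\bx_1),\ldots,\bv_{N,i}(\bx_N)\}$ given $\mathcal{F}_{i-1}$.

\begin{assumption}[Second-order moment of gradient noise]\label{A:cov}
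As $i\to\infty$, $\mR_{v,i}(\one\otimes w^o)$ converges to a deterministic matrix
$\mR_v$. Moreover, for some $\kappa\in(0,4]$ and $r_V>0$,
\[
\|\mR_{v,i}(\one\otimes w^o+x)-\mR_{v,i}(\one\otimes w^o)\|
\le\lambda_v\|x\|^\kappa\qquad\text{for all }\|x\|\le r_V .
\]
\end{assumption}

\begin{assumption}[Fourth-order moment of gradient noise]\label{A:four}
For every $\mathcal{F}_{i-1}$-measurable $\bw$,
\[
\E\{\|\bv_{k,i}(\bw)\|^4\,|\,\mathcal{F}_{i-1}\}
\le\alpha_4\|\bw\|^4+\sigma_{v4}^4 .
\]
\end{assumption}

%==================================================================
\section{Performance of the Multi-Agent Strategy}
\label{Sec:Main}

\subsection{Main Result}

The result involves the aggregate Jacobian and the aggregate noise covariance,
\begin{equation}
H_c\defeq\sum_{k=1}^N p_k\nabla_{w^T}s_k(w^o),\qquad
R_c\defeq(p^T\otimes I_M)\,\mR_v\,(p\otimes I_M).
\end{equation}

\begin{theorem}[Steady-state performance; Chen and Sayed \cite{CS2}]\label{Thm}
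Let Assumptions \ref{A:net}--\ref{A:four} hold. For every positive semi-definite
$\Sigma$, the equation $H_c^TX+XH_c=\Sigma$ has the unique solution
\begin{equation}\label{X}
X=\int_0^\infty e^{-H_c^Tt}\,\Sigma\,e^{-H_ct}\,dt ,
\end{equation}
which is positive semi-definite, and is positive definite if $\Sigma$ is. There
is a $\mu_0>0$ such that, for $0<\mu\le\mu_0$, every such $\Sigma$, and every
agent $k$,
\begin{equation}\label{main}
\limsup_{i\to\infty}
\Big|\,\E\|\tilde{\bw}_{k,i}\|_\Sigma^2-\mu\,\Tr(XR_c)\Big|
\le C\,\|\Sigma\|\,\mu^{\min(3/2,\;1+\kappa/2)} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{App:Thm}. There are two main steps:
\begin{enumerate}
\item In $L^4$ norm, the centroid $\sum_k\theta_k\bw_{k,i}$ is within
$O(\mu^{1/2})$ of $w^o$, and each agent is within $O(\mu)$ of the centroid
(Lemma \ref{Lem}).
\item Up to higher-order terms, the error covariance of the centroid therefore
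evolves by the contraction
$\Pi\mapsto(I-\mu H_c)\Pi(I-\mu H_c)^T+\mu^2R_c$. The matrix $\mu S$, where
$H_cS+SH_c^T=R_c$, is an approximate fixed point of this map.
\end{enumerate}
\end{IEEEproof}

\emph{Remark:} Inequality \eqref{main} contains both the $\limsup$ and the
$\liminf$ bounds of \cite[Theorem 1]{CS2}. That theorem is stated for step-sizes
small enough to ensure mean-square stability, which is used there in the form
$\E\|\tilde{\bw}_{k,i}\|^2=O(\mu)$. Nothing is lost through the threshold
$\mu_0$. For larger step-sizes at which this stability bound holds, the left-hand
side of \eqref{main} is at most $C\|\Sigma\|\mu$, so \eqref{main} remains true
with a larger constant.

\subsection{A Useful Special Case}

\begin{example}[Gradient updates \cite{CS2}]
If $s_k=\nabla_wJ_k$ for costs $J_k$, then $H_c$ is symmetric. The choice
$\Sigma=I_M$ gives $X=\frac12H_c^{-1}$, and the leading term of the MSE at every
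agent is $\frac{\mu}{2}\Tr(H_c^{-1}R_c)$.
\end{example}

%==================================================================
\section{Performance of the Centralized Solution}

Chen and Sayed also show that \eqref{main} holds for the centralized recursion
\begin{equation}\label{cent}
\bw_{\mathrm{cent},i}=\bw_{\mathrm{cent},i-1}
-\mu\sum_{k=1}^N p_k\,\hs_{k,i}(\bw_{\mathrm{cent},i-1}).
\end{equation}
This is a special case of Theorem \ref{Thm}. Replace $(A_1,A_0,A_2)$ by
$(\one\one^T/N,\,I,\,\pi\one^T)$ and start all agents at
$\bw_{\mathrm{cent},0}$. Every agent then follows \eqref{cent}. The product of
the three new matrices is $\one\one^T/N$, with Perron vector $\one/N$, so
Assumption \ref{A:net} holds and $p$ is unchanged.

%==================================================================
\section{Conclusion}

The steady-state MSE formula of \cite{CS2} follows from one moment lemma and one
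covariance recursion. The lemma is the only place where mixing over the network
is used. Once it shows that the disagreement is smaller than the common
fluctuation by a factor $\mu^{1/2}$, the remaining calculation is the one for a
single agent. We have not addressed the transient phases, for which the reference
recursion of \cite{CS1} was designed.

%==================================================================
\appendices

\section{Proof of Theorem \ref{Thm}}
\label{App:Thm}

We translate coordinates so that $w^o=0$. Since $A_j^T\one=\one$, this preserves
\eqref{alg1}--\eqref{alg3} and changes only the constants in Assumptions
\ref{A:rand} and \ref{A:four}. Let $\gamma\defeq\min(1,\kappa)/2$ and
$\mu\le\min(1,\lambda_L/\lambda_U^2)$, so that \eqref{contr} holds and
$\mu\lambda_L\le1$. We will use the following consequence of summing a geometric
series: for nonnegative real sequences and $0<\epsilon\le1$,
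\begin{equation}\label{geo}
x_i\le(1-\epsilon)x_{i-1}+y_i\ \text{ for all } i
\quad\Longrightarrow\quad
\limsup_{i\to\infty}x_i\le\epsilon^{-1}\limsup_{i\to\infty}y_i .
\end{equation}

\subsection{Solving the Lyapunov equations}

Differentiating Assumptions \ref{A:lip} and \ref{A:mono} and inequality
\eqref{contr} at $0$ gives, with $B_c\defeq I_M-\mu H_c$,
\begin{equation}\label{Hc}
\|H_c\|\le\lambda_U,\qquad x^TH_cx\ge\lambda_L\|x\|^2,\qquad
\|B_c\|^2\le1-\mu\lambda_L .
\end{equation}
The second bound implies $\|e^{-H_ct}\|\le e^{-\lambda_Lt}$, so \eqref{X}
converges for every $M\times M$ matrix $\Sigma$. Integrating the derivative of
the integrand shows that $H_c^TX+XH_c=\Sigma$. The linear map
$X\mapsto H_c^TX+XH_c$ is thus onto, and hence one-to-one. The definiteness
claims are immediate from \eqref{X}. The same argument with $H_c^T$ in place of
$H_c$ gives a matrix $S$, independent of $\mu$, such that
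\begin{equation}\label{S}
H_cS+SH_c^T=R_c,\qquad\text{and so}\qquad
\Tr(\Sigma S)=\Tr\{(H_c^TX+XH_c)S\}=\Tr(XR_c).
\end{equation}

\subsection{Splitting the state into centroid and disagreement}

Stack the agents' vectors as $\bw_i=\col\{\bw_{k,i}\}$,
$\bphi_i=\col\{\bphi_{k,i}\}$, $s(\bphi_i)=\col\{s_k(\bphi_{k,i})\}$ and
$\bv_i=\col\{\bv_{k,i}(\bphi_{k,i-1})\}$. Then \eqref{alg1}--\eqref{alg3} read
\[
\bw_i=(A^T\otimes I_M)\bw_{i-1}-\mu(A_2^TD\otimes I_M)[s(\bphi_{i-1})+\bv_i].
\]
Define the centroid $\bc_i\defeq\sum_k\theta_k\bw_{k,i}$ and the disagreement
$\be_i\defeq\bw_i-\one\otimes\bc_i$. From $\theta^TA^T=\theta^T$ and
$A^T\one=\one$ we get
\begin{align}
\bc_i&=\bc_{i-1}-\mu\bg_{i-1}-\mu P\bv_i,\label{c}\\
\be_i&=Q\be_{i-1}-\mu G[s(\bphi_{i-1})+\bv_i],\label{e}
\end{align}
where
\[
P\defeq p^T\otimes I_M,\quad \bg_i\defeq Ps(\bphi_i),\quad
Q\defeq(A^T-\one\theta^T)\otimes I_M,\quad
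G\defeq[(I-\one\theta^T)A_2^TD]\otimes I_M .
\]
Each $\bphi_{k,i}-\bc_i$ is a convex combination of the blocks of $\be_i$.
Together with Assumption \ref{A:lip} and $\sum_kp_k\le1$, this gives
\begin{equation}\label{g}
\|\bphi_{k,i}-\bc_i\|\le\|\be_i\|,\qquad
\|\bg_i-s_c(\bc_i)\|\le\lambda_U\|\be_i\| .
\end{equation}

\begin{lemma}[Moment bounds]\label{Lem}
There is a $\mu_0>0$ such that, for $0<\mu\le\mu_0$, all iterates have finite
fourth moments and
\[
\|\bc_i\|_{L^4}=O(\mu^{1/2}),\qquad \|\be_i\|_{L^4}=O(\mu).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{App:Lemma}.
\end{IEEEproof}

\subsection{Recursion for the error covariance matrix $\Pi_i$}

Let $\Pi_i\defeq\E\,\bc_i\bc_i^T$ and $\br_i\defeq\bg_i-H_c\bc_i$. Since
$\E\{\bv_i|\mathcal{F}_{i-1}\}=0$, recursion \eqref{c} gives the identity
\begin{equation}\label{exact}
\Pi_i=\E\big\{(B_c\bc_{i-1}-\mu\br_{i-1})(B_c\bc_{i-1}-\mu\br_{i-1})^T\big\}
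+\mu^2P\,\E\{\mR_{v,i}(\bphi_{i-1})\}\,P^T .
\end{equation}

Consider the first term. We have $\|s_c(x)-H_cx\|\le C\|x\|^2$ for all $x$. For
$\|x\|\le r_H$ this follows from Assumption \ref{A:jac} and the mean-value
inequality, and otherwise the left-hand side is at most
$2\lambda_U\|x\|\le2\lambda_U\|x\|^2/r_H$. By \eqref{g} and Lemma \ref{Lem},
\[
\|\br_i\|_{L^2}\le C\|\bc_i\|_{L^4}^2+\lambda_U\|\be_i\|_{L^2}=O(\mu).
\]
By the Cauchy--Schwarz inequality, the first term in \eqref{exact} is therefore
$B_c\Pi_{i-1}B_c^T+O(\mu^{5/2})$.

For the second term, we have
\[
\|\mR_{v,i}(\bphi_{i-1})-\mR_{v,i}(0)\|
\le C\big(\|\bphi_{i-1}\|^\kappa+\|\bphi_{i-1}\|^2\big).
\]
When $\|\bphi_{i-1}\|\le r_V$ this is Assumption \ref{A:cov}. Otherwise, bound
each covariance matrix by its trace, which by Assumption \ref{A:rand} is at most
$\alpha\|\bphi_{i-1}\|^2+N\sigma_v^2\le C\|\bphi_{i-1}\|^2$. Now
$\|\bphi_i\|_{L^4}=O(\mu^{1/2})$ by \eqref{g} and Lemma \ref{Lem}, and
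$\kappa\le4$, so the right-hand side has expectation $O(\mu^\gamma)$. Also,
$\E\,\mR_{v,i}(0)\to\mR_v$ by bounded convergence, since
$\|\mR_{v,i}(0)\|\le N\sigma_v^2$. The second term in \eqref{exact} is therefore
$\mu^2R_c+O(\mu^{2+\gamma})$, and
\begin{equation}\label{balance}
\Pi_i=B_c\Pi_{i-1}B_c^T+\mu^2R_c+O(\mu^{2+\gamma}).
\end{equation}

\subsection{Final expression for the MSE}

By \eqref{S}, the constant matrix $\mu S$ satisfies the same relation:
\begin{equation}\label{fixed}
\mu S=B_c(\mu S)B_c^T+\mu^2R_c-\mu^3H_cSH_c^T .
\end{equation}
Subtracting \eqref{fixed} from \eqref{balance} and using \eqref{Hc}, we obtain
\[
\|\Pi_i-\mu S\|\le(1-\mu\lambda_L)\|\Pi_{i-1}-\mu S\|+O(\mu^{2+\gamma}).
\]
Hence $\Pi_i=\mu S+O(\mu^{1+\gamma})$ by \eqref{geo}. Finally,
$\|\bw_{k,i}-\bc_i\|\le\|\be_i\|$, so Lemma \ref{Lem} gives
\[
\|\E\,\bw_{k,i}\bw_{k,i}^T-\Pi_i\|
\le2\|\bc_i\|_{L^2}\|\be_i\|_{L^2}+\|\be_i\|_{L^2}^2=O(\mu^{3/2}).
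\]
Since $\tilde{\bw}_{k,i}=-\bw_{k,i}$, we conclude that
$\E\,\tilde{\bw}_{k,i}\tilde{\bw}_{k,i}^T=\mu S+O(\mu^{1+\gamma})$. Multiplying
by $\Sigma$, taking the trace, and using \eqref{S} yields \eqref{main}.
\hfill$\blacksquare$

%------------------------------------------------------------------
\section{Proof of Lemma \ref{Lem}}
\label{App:Lemma}

\subsection{A moment inequality}

If $\by$ and $\bz$ have finite fourth moments and $\E\{\bz|\by\}=0$, then
(cf.\ \cite{Pinelis,Rio})
\begin{equation}\label{smooth}
\|\by+\bz\|_{L^4}^2\le\|\by\|_{L^4}^2+3\|\bz\|_{L^4}^2 .
\end{equation}
To see this, put $Y=\|\by\|_{L^4}^2$ and $Z=\|\bz\|_{L^4}^2$. Since
$\E\{\|\by\|^2\by^T\bz\}=0$,
\[
\E\big(\|\by\|^2+2\by^T\bz\big)^2=Y^2+4\,\E(\by^T\bz)^2\le Y^2+4YZ\le(Y+2Z)^2 .
\]
Now apply the triangle inequality in $L^2$ to
$\|\by+\bz\|^2=(\|\by\|^2+2\by^T\bz)+\|\bz\|^2$.

\subsection{Two scalar recursions}

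Fix a number $\rho<1$ larger than the spectral radius of $Q$. The norm
$\|x\|_*\defeq\sup_{j\ge0}\rho^{-j}\|Q^jx\|$ satisfies
$\|x\|\le\|x\|_*\le C\|x\|$ and $\|Qx\|_*\le\rho\|x\|_*$. Define
\[
m_i\defeq(\E\|\bc_i\|^4)^{1/2},\qquad
d_i\defeq(\E\|\be_i\|_*^4)^{1/2},\qquad
u_i\defeq m_i+d_i .
\]
By \eqref{g} and Assumptions \ref{A:lip} and \ref{A:four},
\begin{equation}\label{growth}
\|s(\bphi_{i-1})\|_{L^4}^2+\|\bv_i\|_{L^4}^2\le C(1+u_{i-1}).
\end{equation}
In particular, every $u_i$ is finite, by induction using \eqref{c} and \eqref{e}.

For the centroid, Assumption \ref{A:mono}, $s_c(0)=0$, and \eqref{g} give
\begin{align*}
\|\bc_i-\mu\bg_i\|^2
&\le(1-2\mu\lambda_L)\|\bc_i\|^2+2\mu\lambda_U\|\bc_i\|\|\be_i\|
   +\mu^2\|\bg_i\|^2\\
&\le(1-\mu\lambda_L)\|\bc_i\|^2+\mu(\lambda_U^2/\lambda_L)\|\be_i\|^2
   +\mu^2\|\bg_i\|^2 .
\end{align*}
Take $L^2$ norms of this inequality at time $i-1$, and apply \eqref{smooth} to
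\eqref{c} with $\by=\bc_{i-1}-\mu\bg_{i-1}$ and $\bz=-\mu P\bv_i$. Using
\eqref{growth}, we get
\begin{equation}\label{rec-m}
m_i\le(1-\mu\lambda_L)m_{i-1}+C\mu\,d_{i-1}+C\mu^2(1+u_{i-1}).
\end{equation}

For the disagreement, \eqref{e}, \eqref{growth}, and the triangle inequality give
$\sqrt{d_i}\le\rho\sqrt{d_{i-1}}+C\mu\sqrt{1+u_{i-1}}$. Since
$(\rho x+y)^2\le\rho x^2+y^2/(1-\rho)$,
\begin{equation}\label{rec-d}
d_i\le\rho\,d_{i-1}+C\mu^2(1+u_{i-1}).
\end{equation}

Fix one value of $C$ that is valid in both \eqref{rec-m} and \eqref{rec-d}.
Choose $\mu_0\in(0,\min(1,\lambda_L/\lambda_U^2)]$ so small that
$\rho+C\mu_0\le1-\mu_0\lambda_L$ and $4C\mu_0\le\lambda_L$. For $\mu\le\mu_0$,
adding the two inequalities gives
\[
u_i\le(1-\mu\lambda_L/2)\,u_{i-1}+2C\mu^2 .
\]
By \eqref{geo}, $m_i\le u_i=O(\mu)$. Applying \eqref{geo} to \eqref{rec-d} then
gives $d_i=O(\mu^2)$. \hfill$\blacksquare$

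%==================================================================
\end{document}
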